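# A Short Fourier Proof of the Convergence of the Itô-Taylor Density Expansion for Uniformly Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Chen and Wan showed that the $J$-th order Itô-Taylor approximation to the transition density of an $m$-dimensional diffusion converges as the time step shrinks, provided $J>2m-1$. The convergence is uniform in the end point and the parameter, and locally uniform in the starting time and state. They assume uniform ellipticity and smooth bounded coefficients whose derivatives grow at most polynomially. We give a short proof of this theorem, with a rate, under the same hypotheses. We expand the characteristic function instead of the density. One rescaling controls both the terms and the remainder, and the same estimate on a shorter time interval controls the high frequencies. The proof uses no heat kernel bounds and no Malliavin calculus, and the existence of the density is part of the conclusion.

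## 1 Introduction

Likelihood inference for a discretely observed diffusion requires its transition density, which is seldom explicit. Following Aït-Sahalia (2002; 2008), one usually replaces it by a small-time expansion. Yang, Chen and Wan (2017; journal version 2019) obtain such an expansion by repeatedly applying the generator to a Gaussian kernel. Their main result, Theorem 2 of the 2017 paper, states that the expansion of order $J>2m-1$ converges to the true density as the time step tends to zero. It covers time-inhomogeneous, uniformly elliptic diffusions with smooth bounded coefficients whose derivatives grow at most polynomially.

In this paper we reprove that theorem by a shorter and more elementary route. The original argument integrates high derivatives of a nearly singular Gaussian kernel against the unknown density. After a Fourier transform in the end point, the kernel is no longer singular, and its modulus does not depend on the state of the process. Moments of the increments then suffice to bound the remainder.

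This simplifies the proof in three respects. First, no prior information about the density is needed. The original proof imports Gaussian bounds for the density and its gradient from the parametrix theory in Friedman (1964). We use only Itô's formula, the Burkholder-Davis-Gundy inequality, the Markov property and Fourier inversion. Second, the remainder is bounded by one gamma integral. This replaces the identification of a distributional terminal condition, a division of the remainder into three ranges of indices, Gaussian convolutions and an integration by parts. Third, the induction on the order of vanishing of each coefficient is replaced by a rescaling of one operator.

The other convergence proofs we know for this expansion also rest on a substantial theory of the density. Nguyen (2026, Proposition 1) follows the strategy of Yang et al. for time-homogeneous models with linearly growing drift, using the density and gradient bounds of Menozzi et al. (2021). Chen et al. (2025) identify the regrouped expansion with that of Li (2013), whose justification uses the Malliavin calculus of Watanabe (1987). For related expansions, see Constantinescu et al. (2010), Lorig et al. (2015), and Iguchi and Beskos (2025).

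Several of our ingredients are borrowed. The expansion, its integral remainder and the degree bound $3N/2$ are due to Yang et al. Conjugating an operator by a plane wave is a classical way to compute heat kernels (see, e.g., Nepomechie, 1985), and dilations are central in Constantinescu et al. (2010). Treating low and high frequencies separately is standard for Edgeworth expansions (Feller, 1971, Chapter XVI). Small-time expansions of characteristic functions appear in Chong and Todorov (2022) and Bandi et al. (2025).

Our main debt is to Fournier and Printems (2010). They bound a characteristic function by restarting the process shortly before the terminal time, at a time chosen according to the frequency, and taking one Euler step. Romito (2018, Section 2.2) observes that a more accurate last step gives a more regular density; see also Bally and Caramellino (2017). Here the Itô-Taylor expansion itself serves as the last step, to any order, and so supplies the regularity needed for its own convergence.

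Section 2 describes the expansion, explains the idea and states the theorems. Section 3 concludes. The Appendix contains the assumptions, two lemmas and the complete proofs.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the transpose is $\top$, and $\mathrm i=\sqrt{-1}$. For a multi-index $h$, we write $|h|=\sum_j h_j$ and $\xi^h=\prod_j\xi_j^{h_j}$, and $\partial^h$ is the corresponding derivative. The $j$-th unit multi-index is $e_j$. Finally,

$$a\lesssim b\quad\text{means}\quad a\le C(1+\|x\|)^k\,b,$$

where $x$ is the starting point of the diffusion. The constants $C$ and $k$ depend only on $m$, the constants in the assumptions, and the orders $N,J,K,r$ involved. They never depend on the time variables, the states, the frequency $\xi$ or the parameter $\theta$.

## 2 The Itô-Taylor Expansion in the Frequency Domain

### 2.1 The Model

Let $X$ be the Markov diffusion in $D\subset\mathbb R^m$ given by

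$$dX(s)=\mu(s,X(s);\theta)\,ds+\sigma(s,X(s);\theta)\,dB(s),$$

where $B$ is a $d$-dimensional Brownian motion and $\theta\in\Theta$. Put $\nu=\sigma\sigma^\top$. Assumptions A.1-A.4 of the Appendix are in force throughout, and we usually suppress $\theta$. With $\partial_j=\partial/\partial y_j$, the generator is

$$\mathcal L=\sum_j\mu_j(s,y)\,\partial_j+\frac12\sum_{j,l}\nu_{jl}(s,y)\,\partial_j\partial_l .$$

Fix $x\in D$ and $0\le t<t'$ with $\Delta:=t'-t\le1$. Write $\mathbb E^{t,x}$ for expectation given $X(t)=x$. Set $\nu_0=\nu(t,x)$; this matrix is held constant when we differentiate in $(s,y)$. For $s<t'$, let $q(s,y;x')$ be the density at $x'$ of the normal law with mean $y$ and covariance $(t'-s)\nu_0$. The $J$-th order Itô-Taylor expansion of Yang et al. (2017) is

$$p^{(J)}(t',x'|t,x;\theta)=\sum_{N=0}^J u_N(x'),\qquad u_N(x')=\frac{\Delta^N}{N!}\big[(\partial_s+\mathcal L)^Nq\big](t,x;x'). \tag{1}$$

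### 2.2 The Idea of the Proof

The Fourier transform of $q$ in the end point is

$$g(s,y)=\int_{\mathbb R^m}e^{\mathrm i\xi^\top x'}q(s,y;x')\,dx'=\exp\Big(\mathrm i\xi^\top y-\tfrac12(t'-s)\,\xi^\top\nu_0\xi\Big).$$

Unlike $q$, it is smooth up to $s=t'$. Its expectation there is the characteristic function

$$\psi_{t,x}(\xi):=\mathbb E^{t,x}\big[e^{\mathrm i\xi^\top X(t')}\big]=\mathbb E^{t,x}\big[g(t',X(t'))\big].$$

For smooth $f$, the product rule gives $(\partial_s+\mathcal L)(fg)=(\mathcal Af)\,g$, where

$$\mathcal A=\partial_s+\mathcal L+\mathrm i\,\xi^\top\nu\nabla_y+\mathrm i\,\xi^\top\mu-\tfrac12\,\xi^\top(\nu-\nu_0)\xi. \tag{2}$$

Hence

$$(\partial_s+\mathcal L)^Ng=W_N\,g,\qquad W_N:=\mathcal A^N1. \tag{3}$$

The function $W_N(s,y)$ is a polynomial in $\xi$ and does not depend on $t'$. The terms of the Itô-Taylor expansion of $\psi_{t,x}$, and the remainder after $K$ terms, are

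$$\hat u_N(\xi):=\frac{\Delta^N}{N!}(W_Ng)(t,x),\qquad R_K:=\psi_{t,x}-\sum_{N<K}\hat u_N. \tag{4}$$

These formulas are exact. Informally, the estimates go as follows. Each application of $\mathcal A$ costs a factor $\Delta^{1/4}(\Delta^{-1}+\|\xi\|^2)$, and each time integration against $|g|$ gains a factor $(\Delta^{-1}+\|\xi\|^2)^{-1}$. So $R_K$ is of order $\Delta^{K/4}$ at every frequency. For $\|\xi\|>1/\Delta$, we apply this fact on the final time interval of length $1/\|\xi\|$ and obtain the order $\|\xi\|^{-K/4}$. For large $K$ the remainder is therefore small in $L^1$, and Fourier inversion gives a uniform bound.

### 2.3 The Expansion and Its Convergence

Define $w_{N,h}$ by $W_N(s,y)=\sum_h w_{N,h}(s,y)(\mathrm i\xi)^h$, with $w_{N,h}=0$ if $h$ has a negative entry. Comparing coefficients in $W_{N+1}=\mathcal AW_N$ gives

$$w_{N+1,h}=(\partial_s+\mathcal L)w_{N,h}+\sum_{j,l}\nu_{jl}\,\partial_lw_{N,h-e_j}+\sum_j\mu_jw_{N,h-e_j}+\frac12\sum_{j,l}(\nu-\nu_0)_{jl}\,w_{N,h-e_j-e_l}.$$

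Together with $W_0=1$, this is the recursion (16)-(17) of Yang et al. (2017). Let $\phi$ be the $N(0,\nu_0)$ density, and let $H_h(z;\nu_0)=(-1)^{|h|}\partial^h\phi(z)/\phi(z)$ be its Hermite polynomials. We first recover the closed form of the expansion.

**Theorem 1.** *Under Assumptions A.1-A.4, with $z=(x'-x)/\sqrt\Delta$,*

$$p^{(J)}(t',x'|t,x;\theta)=q(t,x;x')\Bigg(1+\sum_{N=1}^J\ \sum_{1\le|h|\le3N/2}\frac{w_{N,h}(t,x)H_h(z;\nu_0)}{N!}\,\Delta^{N-|h|/2}\Bigg).$$

The next statement is the convergence theorem, with a rate.

**Theorem 2.** *Under Assumptions A.1-A.4, for $0<\Delta\le1$, the law of $X(t')$ given $X(t)=x$ has a density $p(t',x'|t,x;\theta)$ that is continuous in $x'$. For each integer $J\ge0$ there are constants $C$ and $k$ such that, for all $t\ge0$, $0<\Delta\le1$, $x,x'\in D$ and $\theta\in\Theta$,*

$$\big|p^{(J)}(t',x'|t,x;\theta)-p(t',x'|t,x;\theta)\big|\le C(1+\|x\|)^k\,\Delta^{\frac12\lceil\frac{J+1}2\rceil-\frac m2}. \tag{5}$$

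*In particular, if $J>2m-1$, then for every $T>0$ and every compact $D^c\subset D$,*

$$\lim_{\Delta\to0}\ \sup_{(t,x,x',\theta)\in[0,T]\times D^c\times D\times\Theta}\big|p^{(J)}(t+\Delta,x'|t,x;\theta)-p(t+\Delta,x'|t,x;\theta)\big|=0.$$

The last assertion is Theorem 2 of Yang et al. (2017). The exponent in (5) is at least the exponent $(J+1)/4-m/2$ reached in their proof. Our contribution is the argument, and we claim no novelty for the rate. Their intermediate estimates also carry a Gaussian factor in $x'-x$, which is not part of their theorem and which we do not derive.

The classical whole-space Gaussian bounds assume uniformly Hölder coefficients. Assumption A.4 allows more, for example $\nu(x)=2+\sin(x^2)$. Our proof covers such coefficients without a localization step.

## 3 Conclusion

Under the hypotheses of Yang, Chen and Wan, the convergence of the Itô-Taylor density expansion follows from one estimate on the characteristic function. The estimate is used on the whole time step for low frequencies and on a short final piece of it for high frequencies. Remark 1 below records the small changes needed for linearly growing coefficients, a nonzero centering drift and the expansion regrouped in powers of $\sqrt\Delta$.

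## A The Assumptions and Proofs

### A.1 The Assumptions

The hypotheses are those of Yang et al. (2017).

**Assumption A.1.** $D$ is a product of open intervals, possibly unbounded, and $X$ does not reach its boundary.

**Assumption A.2.** For each $\theta$, the entries of $\mu$ and $\nu$ are $C^\infty$ on $[0,\infty)\times D$.

**Assumption A.3.** For some $c_0>0$, we have $\xi^\top\nu(s,y;\theta)\xi\ge c_0\|\xi\|^2$ for all $\xi,s,y,\theta$.

**Assumption A.4.** The functions $\mu$ and $\nu$ are bounded. Each of their partial derivatives in $(s,y)$ is bounded by a polynomial in $\|y\|$. These bounds are uniform in $s$ and $\theta$.

Besides Itô's formula and the Markov property, we use two textbook facts. First, since $\mu$ and $\nu$ are bounded, the Burkholder-Davis-Gundy inequality gives, for each $r\ge1$,

$$\mathbb E^{t,x}\|X(s)-x\|^r\lesssim\Delta^{r/2},\qquad t\le s\le t'. \tag{6}$$

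Second, a probability law on $\mathbb R^m$ with integrable characteristic function $\psi$ has the continuous density $x'\mapsto(2\pi)^{-m}\int e^{-\mathrm i\xi^\top x'}\psi(\xi)\,d\xi$.

We put $c=c_0/4$. By Assumption A.3,

$$|g(s,y)|\le e^{-2c(t'-s)\|\xi\|^2}. \tag{7}$$

### A.2 Technical Lemmas

**Lemma 1.** *Let $\varepsilon=\Delta^{1/4}$ and $\lambda=\Delta^{-1}+\|\xi\|^2$. For $N\ge0$ and $t\le s\le t'$,*

$$\mathbb E^{t,x}\big|W_N(s,X(s))\big|\lesssim(\varepsilon\lambda)^N. \tag{8}$$

*Consequently, $w_{N,h}(t,x)=0$ whenever $|h|>3N/2$.*

*Proof.* Put $\partial^\varepsilon_0=\varepsilon\partial_s$, $\partial^\varepsilon_j=\varepsilon\partial_j$ and $V=(\nu-\nu_0)/\varepsilon$. With summation over $j,l=1,\dots,m$, formula (2) reads

$$\mathcal A=\frac1\varepsilon\,\partial_0^\varepsilon+\frac1\varepsilon\,\mu_j\partial_j^\varepsilon+\frac1{2\varepsilon^2}\,\nu_{jl}\partial_j^\varepsilon\partial_l^\varepsilon+\frac{\mathrm i\xi_j}{\varepsilon}\,\nu_{jl}\partial_l^\varepsilon+\mathrm i\xi_j\,\mu_j-\frac{\varepsilon\xi_j\xi_l}{2}\,V_{jl}.$$

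The constant in front of each term has modulus at most $\varepsilon\lambda$, because $\varepsilon\le1$ and

$$\varepsilon\lambda=\varepsilon^{-3}+\varepsilon\|\xi\|^2\ge2\|\xi\|/\varepsilon .$$

Call a *factor* any entry of $V$, of $\mu$, of $\nu$, or of a partial derivative of $\mu$ or $\nu$. Each of $\partial_0^\varepsilon,\dots,\partial_m^\varepsilon$ maps an entry of $V$ to an entry of a derivative of $\nu$, and maps any other factor to $\varepsilon$ times a factor. By the product rule, $W_N=\mathcal A^N1$ is therefore a linear combination of products of at most $N$ factors, with coefficients of modulus at most $(\varepsilon\lambda)^N$. The list of products depends only on $N$ and $m$.

By Hölder's inequality, (8) follows once every factor $F$ satisfies $\mathbb E^{t,x}|F(s,X(s))|^r\lesssim1$ for all $r\ge1$. For $\mu$, $\nu$ and their derivatives, this follows from Assumption A.4 and (6). For $V$, the mean value theorem on the convex set $[t,t']\times D$ gives, for some $k$,

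$$|V_{jl}(s,y)|\lesssim(1+\|y-x\|)^k\,\frac{\Delta+\|y-x\|}{\varepsilon}.$$

By (6) and the Cauchy-Schwarz inequality, $\mathbb E^{t,x}|V_{jl}(s,X(s))|^r\lesssim(\sqrt\Delta/\varepsilon)^r\le1$. This proves (8).

Finally, $W_N$ does not depend on $\Delta$. For $\|\xi\|\ge1$ we may thus take $s=t$ and $\Delta=\|\xi\|^{-2}$ in (8), which gives $|W_N(t,x)|\lesssim\|\xi\|^{3N/2}$. A polynomial on $\mathbb R^m$ with this growth has degree at most $3N/2$. ∎

**Example 1.** Take $m=1$, $\mu=0$ and $\nu=\nu(y)$. Then

$$W_1=-\tfrac12\xi^2(\nu-\nu_0),\qquad W_2=-\tfrac14\xi^2\nu\nu''-\tfrac{\mathrm i}2\xi^3\nu\nu'+\tfrac14\xi^4(\nu-\nu_0)^2.$$

At $y=x$ the quartic term vanishes, leaving degree at most $3$, as the lemma asserts.

**Lemma 2.** *For $N\ge0$, $K\ge1$ and all $\xi\in\mathbb R^m$,*

$$|\hat u_N(\xi)|\lesssim\Delta^{\frac12\lceil N/2\rceil}\,e^{-c\Delta\|\xi\|^2}, \tag{9}$$

$$|R_K(\xi)|\lesssim\Delta^{K/4}. \tag{10}$$

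*Proof.* Each $w_{N,h}(t,x)$ is a fixed polynomial in the entries of $\mu$, $\nu$ and their derivatives at $(t,x)$, so $|w_{N,h}(t,x)|\lesssim1$. By (7) and the boundedness of $a^{|h|}e^{-ca^2}$ for $a\ge0$,

$$\big|\Delta^Nw_{N,h}(t,x)(\mathrm i\xi)^hg(t,x)\big|\lesssim\Delta^{(2N-|h|)/2}\,e^{-c\Delta\|\xi\|^2}. \tag{11}$$

By Lemma 1, only indices for which the integer $2N-|h|$ is at least $N/2$ contribute to $\hat u_N$. This proves (9).

Next, let $F_N(s)=\mathbb E^{t,x}[(W_Ng)(s,X(s))]$. For fixed $\xi$, the function $W_Ng$ is smooth on $[t,t']\times D$, and it and its derivatives grow at most polynomially. By (6), the stochastic integral in Itô's formula for this function has mean zero. Hence (3) gives

$$F_N(s)=F_N(t)+\int_t^sF_{N+1}(v)\,dv.$$

Since $F_0(t')=\psi_{t,x}(\xi)$ and $\Delta^NF_N(t)/N!=\hat u_N(\xi)$, Taylor's formula yields

$$R_K(\xi)=\int_0^\Delta\frac{\tau^{K-1}}{(K-1)!}\,F_K(t'-\tau)\,d\tau .$$

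For $\tau\le\Delta$ we have $\tau\|\xi\|^2\ge\tau\lambda-1$. So (7) and (8) give $|F_K(t'-\tau)|\lesssim(\varepsilon\lambda)^Ke^{-2c\lambda\tau}$, and

$$|R_K(\xi)|\lesssim(\varepsilon\lambda)^K\int_0^\infty\frac{\tau^{K-1}}{(K-1)!}\,e^{-2c\lambda\tau}\,d\tau=\Big(\frac{\varepsilon}{2c}\Big)^K.$$

This is (10). ∎

### A.3 The Proofs

*Proof of Theorem 1.* For $s<t'$ we have $q(s,y;x')=(2\pi)^{-m}\int e^{-\mathrm i\xi^\top x'}g(s,y)\,d\xi$. The decay (7) permits differentiation under the integral sign, so (1), (3) and (4) give

$$u_N(x')=(2\pi)^{-m}\int_{\mathbb R^m}e^{-\mathrm i\xi^\top x'}\,\hat u_N(\xi)\,d\xi. \tag{12}$$

The inverse transform of $(\mathrm i\xi)^hg(t,x)$ is

$$(-1)^{|h|}\partial_{x'}^hq(t,x;x')=\Delta^{-|h|/2}H_h(z;\nu_0)\,q(t,x;x').$$

The terms with $|h|>3N/2$ vanish by Lemma 1. For $N\ge1$ the term $h=0$ also vanishes, because $\mathcal A1=0$ when $\xi=0$. ∎

*Proof of Theorem 2.* Fix $J\ge0$ and put $K=J+4m+2$.

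*Step 1: high frequencies.* Adding the bounds (9) and (10), we obtain

$$|\psi_{t,x}(\xi)|\le C(1+\|x\|)^k\big(e^{-c\Delta\|\xi\|^2}+\Delta^{K/4}\big), \tag{13}$$

with the same $C$ and $k$ for all starting times, starting points and steps $\Delta\le1$.

Suppose $\|\xi\|>1/\Delta$, and let $s=t'-1/\|\xi\|$, which lies in $(t,t')$. The Markov property gives $\psi_{t,x}(\xi)=\mathbb E^{t,x}[\psi_{s,X(s)}(\xi)]$. Apply (13) to the process started from $(s,X(s))$, whose step is $1/\|\xi\|$, and then use (6):

$$|\psi_{t,x}(\xi)|\le C\,\mathbb E^{t,x}\big[(1+\|X(s)\|)^k\big]\big(e^{-c\|\xi\|}+\|\xi\|^{-K/4}\big)\lesssim\|\xi\|^{-K/4}.$$

For the same $\xi$, (9) gives $|\hat u_N(\xi)|\lesssim e^{-c\|\xi\|}$. Hence

$$|R_K(\xi)|\lesssim\|\xi\|^{-K/4}\qquad\text{for }\|\xi\|>1/\Delta. \tag{14}$$

*Step 2: inversion.* Use (10) on the ball $\|\xi\|\le1/\Delta$ and (14) outside it. Since $K/4>m$,

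$$\int_{\mathbb R^m}|R_K|\,d\xi\lesssim\Delta^{K/4}\Delta^{-m}+\int_{\|\xi\|>1/\Delta}\|\xi\|^{-K/4}\,d\xi\lesssim\Delta^{K/4-m}=\Delta^{(J+2)/4}.$$

By (9), we also have $\int|\hat u_N|\,d\xi\lesssim\Delta^{\frac12\lceil N/2\rceil-\frac m2}$. Thus $\psi_{t,x}$ is integrable, and its inverse transform is a continuous density $p$ of $X(t')$. By (4) and (12), $p-p^{(J)}$ is the inverse transform of $R_K+\sum_{J<N<K}\hat u_N$. Therefore

$$\sup_{x'}\big|p-p^{(J)}\big|\le\int|R_K|\,d\xi+\sum_{J<N<K}\int|\hat u_N|\,d\xi\lesssim\Delta^{(J+2)/4}+\Delta^{\frac12\lceil\frac{J+1}2\rceil-\frac m2}.$$

Since $\lceil(J+1)/2\rceil\le(J+2)/2$ and $\Delta\le1$, the second term dominates. This proves (5).

If $J>2m-1$, the exponent in (5) is at least $1/2$. The weight $(1+\|x\|)^k$ is bounded on $D^c$, so the uniform limit follows. ∎

**Remark 1.** The same proof covers three variants, which together include Proposition 1 of Nguyen (2026).

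(a) *Linear growth.* Boundedness of $\mu$ and $\nu$, as opposed to polynomial growth, was used only for (6). That bound also holds if $\|\mu\|^2+\operatorname{tr}\nu\le C(1+\|y\|^2)$ uniformly in $s$ and $\theta$, by the Burkholder-Davis-Gundy and Gronwall inequalities. This condition may therefore replace boundedness in Assumption A.4.

(b) *Centering.* Suppose $q$ has mean $y+(t'-s)\mu_0$, where $\mu_0$ is constant in $(s,y)$ and $\|\mu_0\|\lesssim1$. Then $|g|$ is unchanged, and $\mathcal A$ gains the term $-\mathrm i\xi^\top\mu_0$. Count the entries of $\mu_0$ among the factors in Lemma 1; their derivatives are zero. All the estimates then hold as written, and Theorem 1 holds with $z=(x'-x-\mu_0\Delta)/\sqrt\Delta$.

(c) *Regrouping.* The delta expansion of order $L$ of Yang et al. (2019) keeps the terms with $2N-|h|\le L$. By Lemma 1, all of them occur in $p^{(2L)}$. Integrating (11) shows that every other term of $p^{(2L)}$ is $\lesssim\Delta^{(L+1-m)/2}$ in absolute value. By (5) with $J=2L$, the error of the delta expansion is therefore $\lesssim\Delta^{(L+1-m)/2}$.

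## References

Aït-Sahalia, Y. (2002). Maximum likelihood estimation of discretely sampled diffusions: A closed-form approximation approach. *Econometrica* 70, 223-262.

Aït-Sahalia, Y. (2008). Closed-form likelihood expansions for multivariate diffusions. *Annals of Statistics* 36, 906-937.

Bally, V. and L. Caramellino (2017). Convergence and regularity of probability laws by using an interpolation method. *Annals of Probability* 45, 1110-1159.

Bandi, F. M., R. Renò, and S. Svaluto-Ferro (2025). Local signature-based expansions. arXiv:2504.06351.

Chen, N., X. Wan, and N. Yang (2025). Explicit pathwise expansion for multivariate diffusions with applications. *Advances in Applied Probability*, doi:10.1017/apr.2025.10032.

Chong, C. H. and V. Todorov (2022). Short-time expansion of characteristic functions in a rough volatility setting with applications. arXiv:2208.00830.

Constantinescu, R., N. Costanzino, A. L. Mazzucato, and V. Nistor (2010). Approximate solutions to second order parabolic equations I: Analytic estimates. *Journal of Mathematical Physics* 51, 103502.

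Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fournier, N. and J. Printems (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 343-360.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Iguchi, Y. and A. Beskos (2025). A closed-form transition density expansion for elliptic and hypo-elliptic SDEs. arXiv:2502.07047.

Li, C. (2013). Maximum-likelihood estimation for diffusion processes via closed-form density expansions. *Annals of Statistics* 41, 1350-1380.

Lorig, M., S. Pagliarani, and A. Pascucci (2015). Analytical expansions for parabolic equations. *SIAM Journal on Applied Mathematics* 75, 468-491.

Menozzi, S., A. Pesce, and X. Zhang (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *Journal of Differential Equations* 272, 330-369.

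Nepomechie, R. I. (1985). Calculating heat kernels. *Physical Review D* 31, 3291.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Romito, M. (2018). A simple method for the existence of a density for stochastic evolutions with rough coefficients. *Electronic Journal of Probability* 23. arXiv:1707.05042.

Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. *Annals of Probability* 15, 1-39.

Yang, N., N. Chen, and X. Wan (2017). Density approximations for multivariate diffusions via an Itô-Taylor expansion approach. Working paper, October 14, 2017.

Yang, N., N. Chen, and X. Wan (2019). A new delta expansion for multivariate diffusions via the Itô-Taylor expansion. *Journal of Econometrics* 209, 256-288.
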